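\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[sc]{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\title{\bf Wind Dispersion and Welfare: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kakhbod, Ozdaglar and Schneider showed that expected welfare in a Cournot market for wind energy rises as the producers' privately known capacities become less dependent. We give a short proof that treats their duopoly and oligopoly results together. The setting is theirs: symmetric producers, two capacity levels with fixed probabilities, concave and decreasing inverse demand, and a low capacity small enough to be sold in full. We write welfare as the area under the price curve that a high-capacity producer expects. If dispersion lowers that producer's beliefs about rival capacity in the sense of first-order stochastic dominance, the area can only grow. The original hypotheses of second-order dominance, nonnegative prices and curtailment in the high state are not needed.

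\bigskip
\noindent\textbf{Keywords:} Wind energy, Cournot competition, Market power, Diversification, Size bias.
\end{abstract}

\section{Introduction}

A wind producer knows how much energy it can supply, but not how much its rivals can. When wind farms share the same weather, their energy arrives at the same time, which makes it less valuable to consumers. A producer with plenty of wind also infers that the market is crowded, and it withholds output. Spreading the farms apart should ease both problems.

\citet{KOS}, henceforth KOS, make this precise in a Cournot game with correlated private capacities. Their main result is that expected welfare increases with dispersion for concave and decreasing inverse demand. It is their Proposition~2 for a parametric duopoly and their Proposition~6 for any number of producers.\footnote{All numbering and comparisons refer to the December 2018 arXiv version. We have not compared our argument with the proofs in the journal version.} The duopoly proof differentiates the equilibrium condition implicitly and then differentiates welfare. The oligopoly proof uses three separate hypotheses. First-order dominance of conditional beliefs shows that output rises, a sign condition on prices shows that the extra output is valuable, and second-order dominance of total availability supplies the gain from diversification.

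The second stochastic order enters because producers use conditional probabilities, while welfare is computed with unconditional ones. \emph{Can welfare be computed from the producers' own beliefs?} It can. Suppose that each of $n$ producers has high capacity with probability $\beta$ and then sells $\phi$, and otherwise sells its low capacity $L$. Then
\[
\text{expected welfare}=\text{constant}+n\beta\int_L^{\phi}p(t)\,dt,
\]
where $p(t)$ is the price that a high producer expects when all high producers sell $t$. Under the first-order dominance hypothesis of KOS, dispersion raises both the integrand and the upper limit. The integrand is nonnegative because price exceeds marginal revenue. These observations prove the theorem.

The argument uses one stochastic order, differentiates neither the equilibrium nor the probabilities, and needs no separate treatment of the duopoly. It also shows that welfare rises strictly whenever the beliefs of a high producer change. Finally, the same formula gives the welfare comparison of KOS for a market with linear demand and a traditional generator, in equilibria where that generator is active and only high producers curtail.

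\subsection{Literature Review}

The model, the welfare theorem and its two channels, diversification and reduced curtailment, are due to KOS. Our comparison of equilibrium outputs is the idea of their Proposition~5. What we add is the welfare formula and the proof built on it. We know of no earlier proof of the theorem other than theirs.

The probabilistic ingredient is classical. Conditioning a symmetric sum of indicators on one of them being equal to one produces the size-biased law of the sum; see \citet[Section 2.4]{AGK}. \citet{Alzaid} studies stochastic dominance between size-biased laws and its relation to variability orders. This is the known principle behind the redundancy of the second-order hypothesis. Integrating marginal value along a ray, as we do, is familiar from the diagonal formula of \citet{AS}.

Related economic work addresses other questions. \citet{FL} study auctions among renewable producers with privately known capacities. \citet{BDK} order information structures by players' conditional beliefs and compare the equilibria of binary-action coordination games. Our proofs do not rely on results from any of these papers.

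Sections~\ref{sec:model} and~\ref{sec:eq} set out the model and its equilibrium. Section~\ref{sec:formula} derives the welfare formula, and Section~\ref{sec:welfare} proves the theorem. Section~\ref{sec:trad} adds a traditional generator, and Section~\ref{sec:conc} concludes.

\section{Benchmark Model}\label{sec:model}

There are $n\ge2$ wind producers. Producer $i$ privately observes its capacity $w_i\in\{L,H\}$, where $0\le L<H$, and sells $q_i\in[0,w_i]$ at zero cost. Its profit is $q_iP(Q)$, where $Q=\sum_jq_j$. Inverse demand satisfies $P'<0$ and $P''\le0$. Welfare is $U(Q)=\int_0^QP(z)\,dz$.

Let $s_i$ be the indicator of $\{w_i=H\}$, and let $S=\sum_is_i$ count the high producers. The joint law of the capacities is indexed by the \textbf{dispersion} $d$. For all $i$ and $d$ we have $\Pr_d\{w_i=H\}=\beta\in(0,1)$. Producers are symmetric, in the sense that the law of $(s_i,S)$ does not depend on $i$.\footnote{KOS ask that the law of $S-s_i$ not depend on $i$, which is equivalent. Indeed, with $a_i(k)=\Pr\{s_i=1,S=k\}$ we have $a_i(0)=0$ and $\Pr\{S-s_i=k\}=\Pr\{S=k\}-a_i(k)+a_i(k+1)$, which determines $a_i$ recursively.} We abbreviate conditioning on $w_i=H$ or $w_i=L$ by writing $\mid H$ or $\mid L$.

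A producer that sells $q\ge 0$ when total output is $Q$ has marginal revenue
\[
R(Q,q)=P(Q)+qP'(Q).
\]
Since $P'<0$ and $P''\le0$, the function $R$ is strictly decreasing in each argument.

\section{Equilibrium}\label{sec:eq}

As in KOS, the low capacity is small.

\begin{Assumption}\label{a:low}
$P(nL)+LP'(nL)>0$.
\end{Assumption}

If low producers sell $L$ and high producers sell $t\in[L,H]$, total output is
\[
Q(t)=nL+(t-L)S.
\]
A high producer then expects the price and the marginal revenue
\[
p_d(t)=\E_d[P(Q(t))\mid H],\qquad m_d(t)=\E_d[R(Q(t),t)\mid H].
\]
The function $m_d$ is continuous and strictly decreasing, and $m_d(L)>0$ by Assumption~\ref{a:low}. Hence
\begin{equation}\label{eq:phi}
\phi_d=\max\{t\in[L,H]:m_d(t)\ge0\}
\end{equation}
is well defined and exceeds $L$. Because $P'<0$, we also have
\begin{equation}\label{eq:pos}
p_d(t)\ge m_d(t)\ge0\qquad\text{for }L\le t\le\phi_d.
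\end{equation}

\begin{Proposition}\label{p:eq}
Under Assumption~\ref{a:low}, the unique symmetric Bayesian Nash equilibrium has $q(L)=L$ and $q(H)=\phi_d$.
\end{Proposition}

KOS assume in addition that $m_d$ has a root below $H$, in which case $\phi_d$ is that root. They prove the proposition for the duopoly and state it for the oligopoly. For completeness, the Appendix proves it for every $n$. We write $W(d)=\E_d[U(Q(\phi_d))]$ for expected welfare in this equilibrium.

\section{Welfare and Expected Price}\label{sec:formula}

The following formula is the key step.

\begin{Lemma}\label{l:area}
For every $\phi\in[L,H]$,
\[
\E_d[U(Q(\phi))]=U(nL)+n\beta\int_L^{\phi}p_d(t)\,dt .
\]
\end{Lemma}

Imagine raising the output of all high producers together from $L$ to $\phi$. Each added unit is worth the current price, and it is supplied by a producer in the high state. Its expected value is therefore the price expected in that state.

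\begin{proof}
By symmetry, every function $g$ satisfies
\begin{equation}\label{eq:bias}
\E_d[S\,g(S)]=\sum_i\E_d[s_i\,g(S)]=n\beta\,\E_d[g(S)\mid H].
\end{equation}
Hence $\frac{\partial}{\partial t}\E_d[U(Q(t))]=\E_d[S\,P(Q(t))]=n\beta\,p_d(t)$. Integrate from $t=L$, where $Q(L)=nL$.
\end{proof}

\section{Social Welfare vs.\ Dispersion}\label{sec:welfare}

Greater dispersion means that a high producer expects fewer of its rivals to be high. The next condition is Assumption~2 of KOS.

\begin{Assumption}\label{a:fosd}
If $d'>d$, then $\Pr_{d'}\{S>k\mid H\}\le\Pr_d\{S>k\mid H\}$ for all $k$.
\end{Assumption}

We use it in the usual way. Since
\[
\E_d[f(S)\mid H]=f(1)-\sum_{k=1}^{n-1}\big(f(k)-f(k+1)\big)\,{\Pr}_d\{S>k\mid H\},
\]
dispersion weakly raises the conditional expectation of every nonincreasing $f$. The rise is strict if $f$ is strictly decreasing and the conditional law of $S$ changes.

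\begin{Proposition}[Main theorem]\label{p:main}
Let Assumptions~\ref{a:low} and~\ref{a:fosd} hold, and let $d'>d$. Then $\phi_{d'}\ge\phi_d$ and $W(d')\ge W(d)$. The welfare inequality is strict if and only if the law of $S$ given $w_i=H$ differs between $d$ and $d'$.
\end{Proposition}

By Lemma~\ref{l:area}, welfare is measured by the area under $p_d$ between $L$ and $\phi_d$. Dispersion makes this region both taller and wider.

\begin{proof}
For $t\ge L$, both $P(Q(t))$ and $R(Q(t),t)$ are nonincreasing in $S$. Assumption~\ref{a:fosd} therefore gives $p_{d'}\ge p_d$ and $m_{d'}\ge m_d$ on $[L,H]$. The latter inequality and \eqref{eq:phi} give $\phi_{d'}\ge\phi_d$. By Lemma~\ref{l:area},
\begin{equation}\label{eq:main}
\frac{W(d')-W(d)}{n\beta}
=\underbrace{\int_L^{\phi_d}\big(p_{d'}(t)-p_d(t)\big)\,dt}_{\text{diversification}}
+\underbrace{\int_{\phi_d}^{\phi_{d'}}p_{d'}(t)\,dt}_{\text{reduced curtailment}} .
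\end{equation}
The first integrand is nonnegative, and so is the second by \eqref{eq:pos}.

If the conditional laws differ, the first integral is positive, because $\phi_d>L$ and $P(Q(t))$ is strictly decreasing in $S$ for $t>L$. If they agree, then $p_{d'}=p_d$ and $\phi_{d'}=\phi_d$, so both integrals vanish.
\end{proof}

Proposition~\ref{p:main} contains Propositions~5 and~6 of KOS. Their Proposition~2 is the following special case.

\begin{Corollary}[Duopoly]\label{c:duo}
Let $n=2$, let Assumption~\ref{a:low} hold, and suppose that for $i\ne j$ and $d\in[0,1]$,
\[
{\Pr}_d\{w_j=H\mid w_i=H\}=\frac{\beta}{\beta+d(1-\beta)}.
\]
Then $W$ is strictly increasing in $d$.
\end{Corollary}

\begin{proof}
The displayed probability equals $\Pr_d\{S>1\mid H\}$ and is strictly decreasing in $d$.
\end{proof}

The slope is in fact bounded away from zero. The displayed probability falls at rate at least $\beta(1-\beta)$, so the first integral in \eqref{eq:main} gives
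\[
W(d')-W(d)\ge 2\beta^2(1-\beta)(d'-d)\int_L^{\phi_0}\big(P(L+t)-P(2t)\big)\,dt>0 .
\]

\paragraph{What happened to the other hypotheses?}
Assumption~3 of KOS, second-order dominance, requires $\sum_{j=0}^k\Pr_d\{S>j\}$ to be nondecreasing in $d$ for each $k$. We did not use it, and it follows from Assumption~\ref{a:fosd}. Indeed, by \eqref{eq:bias},
\[
\sum_{j=0}^k{\Pr}_d\{S>j\}=\E_d[\min\{S,k+1\}]=n\beta\,\E_d\Big[\min\Big\{1,\frac{k+1}{S}\Big\}\Bigm| H\Big],
\]
and the function inside the last expectation is nonincreasing in $S$.

Proposition~6 of KOS also assumes $P(n\phi_1)\ge0$, so that prices are nonnegative in every state. This is a real restriction. Take $P(Q)=1-Q$, $L=0$, $H=1$, $n=3$ and $\beta=1/4$, with independent capacities at $d=1$. Then $\phi_1=2/5$ and $P(3\phi_1)=-1/5$. Our proof needs only the \emph{expected} price to be nonnegative, and \eqref{eq:pos} guarantees this.

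\section{Competition with Traditional Generation}\label{sec:trad}

Now add a generator that has constant marginal cost $c\ge0$ and chooses its output $x$ without observing any capacity. Expected welfare becomes $\E_d[U(Q+x)]-cx$, where $Q$ is wind output. We consider linear demand and the kind of equilibrium studied in Section~8 of KOS.

\begin{Proposition}\label{p:trad}
Let $P(z)=\alpha-z$, let Assumption~\ref{a:fosd} hold, and let $d'>d$. Suppose that at each of $d$ and $d'$ the market is in an equilibrium, symmetric among wind producers, with $x>0$, $q(L)=L$ and $L<q(H)<H$. Then expected welfare is at least as high at $d'$ as at $d$. It is strictly higher if the law of $S$ given $w_i=H$ differs between them.
\end{Proposition}

With linear demand the region in Lemma~\ref{l:area} is a trapezoid. Equilibrium welfare then reduces to an increasing function of $q(H)$ alone, as the Appendix shows. The duopoly case is Proposition~8 of KOS.\footnote{Their proof uses the inequality $2q(H)\ge x$, which can fail. With $\alpha=1$, $c=L=d=0$, $H=1/3$ and $\beta=1/4$, the equilibrium has $q(H)=2/11$ and $x=5/11$. Proposition~\ref{p:trad} shows that their conclusion is unaffected.}

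\section{Conclusion}\label{sec:conc}

In the two-state symmetric model of KOS, the beliefs of a high producer determine both how much is sold and what it is worth. Once welfare is written in terms of those beliefs, the gains from diversification and from reduced curtailment follow from the same first-order comparison. They are the added height and the added width of one region under the expected price curve.

\begin{thebibliography}{9}

\bibitem[Alzaid(1988)]{Alzaid}
Alzaid, A.~A. 1988. Length-biased orderings with applications. \emph{Probability in the Engineering and Informational Sciences} 2.

\bibitem[Arratia et~al.(2019)]{AGK}
Arratia, R., L.~Goldstein, F.~Kochman. 2019. Size bias for one and all. \emph{Probability Surveys} 16. arXiv:1308.2729.

\bibitem[Aumann and Shapley(1974)]{AS}
Aumann, R.~J., L.~S. Shapley. 1974. \emph{Values of Non-Atomic Games}. Princeton University Press.

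\bibitem[Basak et~al.(2026)]{BDK}
Basak, D., J.~Deb, A.~Kuvalekar. 2026. Similarity of information in games. arXiv:2603.28190.

\bibitem[Fabra and Llobet(2023)]{FL}
Fabra, N., G.~Llobet. 2023. Auctions with privately known capacities: Understanding competition among renewables. \emph{The Economic Journal} 133(651) 1106--1146.

\bibitem[Kakhbod et~al.(2018)]{KOS}
Kakhbod, A., A.~Ozdaglar, I.~Schneider. 2018. Selling wind. arXiv:1812.11420. Journal version: \emph{The Energy Journal} 42(1), 2021.

\end{thebibliography}

\appendix
\section{Remaining proofs}

\begin{proof}[\bf Proof of Proposition~\ref{p:eq}]
Whatever its rivals do, a producer's conditional expected profit is an average of functions $q\mapsto qP(q+z)$, which are strictly concave on $q\ge0$. Best replies are therefore pure and are characterized by the first-order conditions: expected marginal revenue is $\le0$ unless output is at capacity, and $\ge0$ unless output is zero.

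Consider a symmetric profile with outputs $q_L\in[0,L]$ and $q_H\in[0,H]$. Total output is $Q=nq_L+(q_H-q_L)S$, and a producer in state $w$ has expected marginal revenue $M_w=\E_d[R(Q,q_w)\mid w]$.

\medskip
\noindent\textbf{Claim.} If $q_H>L$, then $M_L>M_H$.

The function $g(S)=R(Q,q_H)$ is decreasing in $S$. So $\Cov(S,g(S))\le0$, which is Chebyshev's inequality: for an independent copy $\tilde S$, twice this covariance is $\E[(S-\tilde S)(g(S)-g(\tilde S))]\le0$. By symmetry,
\[
n\beta(1-\beta)\big(\E_d[g(S)\mid H]-\E_d[g(S)\mid L]\big)=\sum_i\Cov(s_i,g(S))=\Cov(S,g(S))\le0 .
\]
Since $q_L<q_H$, we obtain $M_L>\E_d[g(S)\mid L]\ge\E_d[g(S)\mid H]=M_H$.

\medskip
\noindent\textbf{Existence.} At $(q_L,q_H)=(L,\phi_d)$ we have $M_H=m_d(\phi_d)\ge0$, with equality if $\phi_d<H$. The Claim gives $M_L>0$. Both types thus satisfy their first-order conditions.

\medskip
\noindent\textbf{Uniqueness.} Take any symmetric equilibrium. If $q_H\le L$, then $Q\le nL$ and $M_H\ge R(nL,L)>0$, so a high producer would sell more. Hence $q_H>L$, and so $M_H\ge0$. The Claim gives $M_L>0$, which forces $q_L=L$. Now $M_H=m_d(q_H)\ge0$ implies $q_H\le\phi_d$. If $q_H<\phi_d$, then $M_H>0$ below capacity, which is impossible.
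\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:trad}]
Write
\[
\phi=q(H),\qquad y=\frac{n\beta(\phi-L)}{2}>0,\qquad x_0=\frac{\alpha-c-nL}{2},\qquad \mu_d=\E_d[S\mid H].
\]
The traditional generator's first-order condition is $x=x_0-y$, so $P(nL+x)=x_0+c+y$. A high producer's first-order condition says that its expected price equals $\phi$, that is, $x_0+c+y-\mu_d(\phi-L)=\phi$. Rearranging,
\[
\Big(1+\mu_d-\frac{n\beta}{2}\Big)(\phi-L)=x_0+c-L .
\]
By \eqref{eq:bias}, $\mu_d=\E_d[S^2]/\E_d[S]\ge n\beta$. Both factors on the left are therefore positive, and the right side does not depend on $d$. By Assumption~\ref{a:fosd}, $\mu_{d'}\le\mu_d$, strictly if the conditional law of $S$ changes. Hence $\phi$ and $y$ rise from $d$ to $d'$, strictly in that case.

Next hold $x$ fixed and apply Lemma~\ref{l:area} to $U(\cdot+x)$. The integrand is affine in $t$. It equals $x_0+c+y$ at $t=L$ and $\phi$ at $t=\phi$, so
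\[
\E_d[U(Q(\phi)+x)]=U(nL+x)+y\,(x_0+c+y+\phi).
\]
Let $W_0=U(nL+x_0)-cx_0$, which does not depend on $d$. Expanding the quadratic $U$ gives $U(nL+x)-cx=W_0-x_0y-y^2/2$. Expected welfare is therefore
\[
W_0+y\,(c+\phi)+\frac{y^2}{2},
\]
which is strictly increasing in $y>0$ and in $\phi>0$.
\end{proof}

\end{document}
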